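# Integrality ratio for Nested Group Steiner Trees and hardness of Multi-Group Steiner Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang showed that the flow-based relaxation of the Group Steiner Tree problem has a log-squared integrality ratio on trees. We show that their exponent is the first term of the sequence $2,5,8,\ldots$. In the *Nested* Group Steiner Tree problem, the network is a rooted tree and the groups form hierarchies of depth at most $h$. The vertex chosen from a group must lie below the vertex chosen from its parent group. For every fixed $h$, the flow-based relaxation has worst-case integrality ratio $\Theta(\log^{3h-1}N)$, where $N$ counts vertices and groups. Randomized rounding attains this ratio. For fixed $\epsilon>0$, no polynomial-time algorithm achieves ratio $O(\log^{3h-1-\epsilon}N)$, unless NP has quasi-polynomial time Las Vegas algorithms.

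We also consider the undirected forest problem in which each demand lists several groups that one component must meet. Under the same assumption, it has no $O(\log^{4-\epsilon}N)$-approximation, even on trees. We give a randomized $O(\log^4N)$-approximation on general graphs, using a recent theorem of Belgi and Nutov.

**Keywords and phrases.** Group Steiner Tree, Group Steiner Forest, flow-based relaxation, integrality ratio, polylogarithmic inapproximability.

## 1 Introduction

In Group-Steiner-Tree we seek a cheapest tree connecting a root to at least one vertex of each of $k$ groups. On an $n$-vertex tree, the flow-based relaxation has integrality ratio $O(\log n\log k)$ [GKR00]. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [HKK⁺07] proved a lower bound of $\Omega(\log^2k)$, which Halperin and Krauthgamer [HK03] turned into conditional hardness with exponent $2-\epsilon$.

For approximating the problem itself, this exponent cannot be raised. Hajiaghayi and Yun [HY26] recently obtained ratio $O(\log n\log k)$ on general graphs, and Belgi and Nutov [BN26] obtained $O(\log^2k)$, also for the covering version. For Directed-Steiner-Tree, on the other hand, the integrality ratio is polynomial [LL22].

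We ask how far the lower bound of [HKK⁺07] can be pushed while the problem remains approximable within a polylogarithmic factor. We formulate two generalizations and determine their exponents. In both, several groups must be reached from a *common* vertex, which the solution may choose. The published lower bounds that apply to them are those inherited from Group-Steiner-Tree. Throughout, $n$ is the number of vertices, $k$ is the total number of groups, $N=n+k$, and $\log$ is binary.

**(a). The Nested Group Steiner Tree problem.** Let $T$ be a tree with root $r$ and nonnegative edge weights. Let $T_v$ consist of $v$ and its descendants. A *subtree* is always connected and contains $r$.

**Definition 1.1.** *A* demand *is a rooted tree whose nodes $p$ carry groups $g_p\subseteq V(T)$. Its* depth *is the largest number of nodes on a root-to-leaf path. A* placement *chooses $\phi(p)\in g_p$ for every node, with $\phi(p')\in T_{\phi(p)}$ whenever $p'$ is a child of $p$. A subtree* serves *the demand if it contains a placement.*

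In Nested-Group-Steiner-Tree we are given demands of depth at most $h$, and seek a minimum-weight subtree serving all of them. Depth one is Group-Steiner-Tree on trees. Depth two models streams that must each be processed at one of their permitted servers, and then multicast from that server to several groups of receivers.

Our main result is that, for fixed $h$, the worst-case integrality ratio of the flow-based relaxation is $\Theta(\log^{3h-1}N)$ (Theorems 2.7 and 3.1). Thus each level of nesting costs exactly three logarithms. No polynomial-time algorithm achieves a smaller exponent, unless NP has quasi-polynomial time Las Vegas algorithms (Theorem 2.8). The case $h=1$ is essentially the work of [HKK⁺07, HK03], and we include a short proof in the form we need. Our contribution is the step from $h$ to $h+1$.

**(b). The Multi-Group Steiner Forest problem.** Here the network is an undirected edge-weighted graph, and a demand is a collection of groups. We seek a minimum-weight subgraph in which, for every demand, some component meets all of its groups. Singleton groups give Steiner Forest, and a single demand gives Group-Steiner-Tree.

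We prove that the exponent of this problem is four. Ratio $O(\log^{4-\epsilon}N)$ is impossible even on trees, under the assumption above (Theorem 2.9). A randomized algorithm based on [BN26] achieves $O(\log^4N)$ on all graphs (Theorem 3.2).

The closest earlier work concerns two groups per demand, a case known as Generalized Connectivity [AAA⁺06]. Chekuri, Even, Gupta and Segev [CEGS11] gave its first polylogarithmic approximation, improved to $O(\log^3k)$ in [BN26]. They also bounded the integrality ratio of its cut relaxation by $O(\log^3n\log^2k)$. As a by-product, we show that this ratio is $\Omega(\log^3N)$ on trees (Corollary 2.10).

**Organization.** Section 2 contains the lower bounds, all obtained from one construction. Section 3 gives the matching algorithms, and Section 4 lists remaining questions.

## 2 Lower bounds on the integrality ratio

We describe the relaxation and the instance in Section 2.1, and analyze fractional and integral solutions in Sections 2.2 and 2.3. Sections 2.4–2.6 derive the hardness results and the bounds for forests.

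### 2.1 The relaxation and the instance

For $v\ne r$, let $w_v$ and $x_v$ be the weight and the capacity of the edge above $v$. The relaxation is

$$
\begin{array}{lll}
\text{Minimize} & \sum_{v\ne r}w_vx_v & \\
& y_p \text{ is a probability distribution on } g_p, & \text{for every node } p,\\
& y_p(T_v)\le x_v, & \text{for every } p \text{ and } v\neq r,\\
& y_p(T_v)\le y_{p'}(T_v), & \text{for every child } p' \text{ of } p \text{ and every } v.
\end{array}\tag{1}
$$

Here $y_p(T_v)$ is the amount that a unit flow from $r$ to $g_p$ sends through the edge above $v$. The last constraint says that the flow to a child group extends the flow to its parent. For $h=1$ this is the usual relaxation.

Say that $x$ *supports* a demand if there is a random placement $\phi$ with $\Pr[\phi(p)\in T_v]\le x_v$ for all $p$ and all $v\ne r$.

**Proposition 2.1.** *A vector $x$ extends to a feasible solution of (1) if and only if it supports every demand. If such an $x$ is 0/1-valued, then the integral optimum is at most its cost.*

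*Proof.* The marginals of a random placement satisfy (1). Conversely, the nonnegative numbers $y_{p'}(T_v)-y_p(T_v)$ form a downward flow from $y_p$ to $y_{p'}$. Decomposing it into paths couples $\phi(p)$ with $\phi(p')\in T_{\phi(p)}$. Sample a placement from the top down using these couplings. If $x$ is 0/1-valued, then every placement of positive probability is connected to $r$ by edges of capacity one. □

**Games.** A *projection game* has left variables, right variables, a label set $\Sigma$, and a multiset $E$ of constraints $e=(a,b,\pi)$. Here $a$ is a left variable, $b$ is a right variable, and $\pi:\Sigma\to\Sigma$. Labels $\sigma$ for $a$ and $\tau$ for $b$ satisfy $e$ if $\pi(\sigma)=\tau$. The *value* of the game is the largest fraction of constraints satisfied by a labeling, and its *size* is $|E||\Sigma|$. Let $\nu_u>0$ be the fraction of constraints containing the variable $u$, so that $\sum_u\nu_u=2$.

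A *fractional labeling* gives each variable a distribution $\lambda_u$ on $\Sigma$, such that $\pi$ maps $\lambda_a$ to $\lambda_b$ for every constraint. A labeling satisfying all constraints is a 0/1-valued fractional labeling.

Our construction uses a sequence of games $\mathcal G_t$, $t\geq1$, of size at most $2^{\kappa t}$. Call the sequence *sound* if each $\mathcal G_t$ has value at most $8^{-t}$.

For the integrality ratio we use the *shift games*. They have one variable on each side, $\Sigma=\mathbb Z_{8^t}$, and a constraint $\sigma\mapsto\sigma+s$ for every $s\in\Sigma$. They are sound with $\kappa=6$, and the uniform distributions form a fractional labeling.

**Selections.** A *literal* is a pair $(u,\sigma)$ of a variable and a label. Following Lund and Yannakakis [LY94], a *random selection* picks a uniform constraint $(a,b,\pi)$ and a uniform subset $R\subseteq\Sigma$. It selects the literals $(a,\sigma)$ with $\pi(\sigma)\in R$ and the literals $(b,\tau)$ with $\tau\notin R$. The literal $(u,\sigma)$ is selected with probability $\nu_u/2$. Every fractional labeling and every selection satisfy

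$$\sum_{(u,\sigma)\text{ selected}}\lambda_u(\sigma)=1.\tag{2}$$

**Parameters and notation.** Fix $h$. Let $K$ be a large integer, and assume $1\le\kappa\le\sqrt K$. Put

$$L=\lfloor K/\kappa\rfloor,\qquad H=\lfloor K/(\kappa\log K)\rfloor,\qquad t_0=\lceil\log(8K^2)\rceil.$$

A *gadget* is a weighted rooted tree together with a distribution over demands, all having the same underlying tree of nodes. It is *$\alpha$-sound* if every subtree $F$ serves the random demand with probability at most $w(F)/\alpha$.

We will hang copies of a tree side by side. Given demands of the same shape in several copies, their *union* is obtained by taking the union of the groups at each node. A placement of the union lies entirely in the copy containing its top node.

**The base gadget.** This is the recursive construction of [HKK⁺07, HK03]. The root has a single child $v_0$, at level $0$, with $w_{v_0}=1$. Each vertex $v$ at a level less than $H$ has a child $c$ for each literal $(u,\sigma)$ of $\mathcal G_{t_0}$, with $w_c=w_v\nu_u/2$.

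Declare $v_0$ active. Each active non-leaf vertex independently makes a random selection, and its selected children become active. The demand is a single group, the set of active leaves. Finally, divide all weights by $H+1$.

We also use the version suggested by Feige, described in [HKK⁺07, Section 2.1]. There every non-leaf vertex from $v_0$ down has four children, $w_c=w_v/2$, and a selection is a uniform pair of children. In Feige's version we take $H=K$.

**The covering step.** This step turns a gadget into an instance of the same depth. For every literal $(u,\sigma)$ of $\mathcal G_{t_0}$, take a copy of the gadget's tree with weights multiplied by $\nu_u/2$. Attach the copies to a new root by zero-weight edges, and let $n'$ be the resulting number of vertices.

To generate a demand, draw an independent demand in every copy, make an independent random selection, and take the union over the selected copies. The instance consists of $2^{K+2}n'$ demands generated independently in this way.

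**The nesting step.** This step turns an instance $I$ into a gadget whose depth is larger by one. Start with a complete binary tree of height $3L$ with zero weights. Its $M=2^{3L}$ leaves are called *blocks*, and heights are measured from them.

Give every block two children, its left and right *hubs*, using edges of weight $1/M$. For every block and every literal $(u,\sigma)$ of $\mathcal G_{3L}$, take a copy of the tree of $I$ with weights multiplied by $\nu_u/M$. Attach it by a zero-weight edge to the block's hub on the side of $u$. Finally, divide all weights by $4$.

The random demand is generated by the following uniform choices.

1. Pick $i\in\{L+1,\ldots,2L\}$, $j\in\{0,\ldots,L-1\}$, and a vertex $o$ of height $i+j$. The $2^i$ descendants of $o$ at height $j$ are the *centers*.
2. For each center $c$, independently pick two blocks $\ell(c)$ and $\rho(c)$ in $T_c$, with replacement.
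3. Independently pick a constraint $e=(a,b,\pi)$ and a function $\chi$ from $\Sigma$ to the centers.

The *left copies* of $c$ are the copies $(a,\sigma)$ in block $\ell(c)$ with $\chi(\pi(\sigma))=c$. Its *right copies* are the copies $(b,\tau)$ in block $\rho(c)$ with $\chi(\tau)=c$.

The top group of the demand is the set of centers. For every demand $\mathcal D$ of $I$, attach two demands below the top node: the union of the images of $\mathcal D$ in all left copies of all centers, and the corresponding union over all right copies. The *flat* nesting step is identical, except that $j=0$ always.

**The instance.** Obtain $\mathbb I_1$ by applying the covering step to the base gadget. Obtain $\mathbb I_{d+1}$ from $\mathbb I_d$ by a nesting step followed by a covering step.

The base gadget has $2^{O(K)}$ vertices, and each step multiplies the number of vertices by $2^{O(K)}$. The same holds for the number of groups. Hence $\mathbb I_h$ has depth $h$ and size

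$$2^K\le N\le2^{O(K)}.\tag{3}$$

Every generated demand has a placement, because selections are nonempty and the center $\chi(\pi(\sigma))$ has copies on both sides for any $\sigma$.

**Overview of the analysis.** The base gadget contributes a factor $H$, and each covering step contributes the set-cover factor $K$. The main point is that nesting contributes $L^2$.

A single fractional solution handles all $L^2$ pairs $(i,j)$. To handle one pair efficiently, an integral solution must buy about $2^i$ labels per variable, in about $2^j$ adjacent blocks. With fewer labels or blocks, it rarely reaches the left and right sides at the same center. With more, it serves the same demands repeatedly. Lemma 2.6 makes this precise for arbitrary solutions. Superimposing many scales so that a solution can exploit only a few of them is an idea also used for Unique Coverage in [DFHS08].

### 2.2 The fractional solution

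**Lemma 2.2.** *Suppose that the games have fractional labelings. For every outcome of the construction, LP (1) for $\mathbb I_h$ has a solution of cost $1$. If the labelings are 0/1-valued and the base gadget uses games, then $x$ is 0/1-valued. The same holds with flat nesting.*

*Proof.* We maintain a vector of cost $1$ supporting every demand that can be generated.

In the base gadget, put $x_{v_0}=1$ and $x_c=x_v\lambda_u(\sigma)$, or $x_c=x_v/2$ in Feige's version. Each of the $H+1$ levels costs $1$ before scaling. The capacities of the active children of an active vertex $v$ sum to $x_v$; in the game version this is (2). Thus $x$ supports a unit flow to the group.

In the covering and nesting steps, multiply the old vector by $\lambda_u(\sigma)$ in each copy indexed by $(u,\sigma)$. Give all new edges capacity $1$.

The covering step has cost $\sum_u\nu_u/2=1$. To place a demand, choose a selected copy with probability $\lambda_u(\sigma)$, as (2) permits, and use its random placement.

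The nesting step has cost $(2+\sum_u\nu_u)/4=1$. Draw $\sigma$ from $\lambda_a$ and put $\tau=\pi(\sigma)$, which has distribution $\lambda_b$. Place the top node at $c=\chi(\tau)$. Use the old random placements in the left copy $(a,\sigma)$ and the right copy $(b,\tau)$ of $c$. A copy indexed by a literal is used with probability at most that literal's $\lambda$-value, so all capacities are respected. □

### 2.3 The integral solution

Throughout this subsection the games are sound. Given lists $\Lambda_u\subseteq\Sigma$, call a constraint $(a,b,\pi)$ *matched* if $\pi(\Lambda_a)\cap\Lambda_b\ne\emptyset$. We use a standard decoding bound.

**Proposition 2.3.** *The fraction of matched constraints of $\mathcal G_t$ is at most $2^{-t}(1+\sum_u\nu_u|\Lambda_u|)$.*

*Proof.* At most a $2^{-t}\sum_u\nu_u|\Lambda_u|$ fraction of the constraints involve a list longer than $2^t$. Choosing a uniform label from each nonempty list satisfies every other matched constraint with probability at least $4^{-t}$. These constraints therefore form a fraction at most $4^t8^{-t}=2^{-t}$. □

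#### 2.3.1 The base gadget

The next lemma plays the role of [HKK⁺07, Lemma 2.7].

**Lemma 2.4.** *Both versions of the base gadget are $(H/24)$-sound.*

*Proof.* Work with the weights before division by $H+1$. Fix a subtree $F$, which we may assume contains $v_0$. Let $P_v$ be the probability that $F\cap T_v$ contains an active leaf, given that $v$ is active. Put

$$\Phi(p)=p+p^2/3,\qquad\Gamma(p)=p+p^2/6.$$

We claim that each $v\in F$ at levels $0,\ldots,H-1$ satisfies

$$w_v\Phi(P_v)\le\sum_cw_c\Gamma(P_c)+\epsilon_v,\qquad\epsilon_v=\tfrac43\,2^{-t_0}\Big(w_v+2\sum_{c\in F}w_c\Big),\tag{4}$$

where $c$ ranges over the children of $v$.

In Feige's version, put $s_1=\sum_cP_c$ and $s_2=\sum_{c<c'}P_cP_{c'}$. Then $P_v=s_1/2-s_2/6$, so

$$\Phi(P_v)\le\frac{s_1}2-\frac{s_2}6+\frac{s_1^2}{12}=\frac12\sum_c\Gamma(P_c).$$

For the game version, write $p\oplus q=p+q-pq$. Both $\Phi$ and $\Gamma$ are subadditive under $\oplus$ on $[0,1]$, because their quadratic coefficients are at most $1/2$. The children of $v$ in $F$ define lists. Condition on an unmatched constraint $(a,b,\pi)$.

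For each label $\tau$, let $C_\tau$ consist of the children in $F$ of the form $(b,\tau)$, or $(a,\sigma)$ with $\pi(\sigma)=\tau$. All members of $C_\tau$ are on the same side. They are therefore selected together with probability $1/2$, independently for different $\tau$. The conditional success probability is $\bigoplus_\tau(q_\tau/2)$, where $q_\tau=\bigoplus_{c\in C_\tau}P_c$. Its $\Phi$-value is at most

$$\sum_\tau\Phi(q_\tau/2)=\frac12\sum_\tau\Gamma(q_\tau)\le\frac12\sum_\tau\sum_{c\in C_\tau}\Gamma(P_c).$$

For a matched constraint, use $\Phi\le4/3$. Averaging over constraints gives (4), by convexity of $\Phi$ and Proposition 2.3.

The errors sum to $\epsilon\le4\cdot2^{-t_0}w(F)\le w(F)/H^2$. Let $F_l$ be the set of level-$l$ vertices of $F$, and define

$$W_l=\sum_{v\in F_l}w_v,\qquad S_l=\sum_{v\in F_l}w_v\Gamma(P_v)-\sum_{l\le l'<H}\ \sum_{v\in F_{l'}}\epsilon_v.$$

By (4), $S_{l+1}-S_l\ge\frac16\sum_{v\in F_l}w_vP_v^2$. Suppose that $S_0>0$, so that all $S_l$ are positive. Since $S_l\le\frac76\sum_{v\in F_l}w_vP_v\le\frac76W_l$, Cauchy–Schwarz gives $S_{l+1}\ge S_l+S_l^2/(9W_l)$. Consequently,

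$$\frac1{S_l}-\frac1{S_{l+1}}\ge\frac1{9W_l+S_l}\ge\frac1{11W_l}.$$

Sum over $0\le l<H$ and use $\sum_l1/W_l\ge H^2/w(F)$. This gives $S_0\le11w(F)/H^2$, which also holds if $S_0\le0$. Thus $P_{v_0}\le S_0+\epsilon\le12w(F)/H^2$. Dividing the weights by $H+1\le2H$ proves the lemma. □

#### 2.3.2 The covering step

**Lemma 2.5.** *Applied to an $\alpha$-sound gadget, the covering step produces an instance of optimum at least $\alpha K/8$, with probability at least $1-e^{-n'}$.*

*Proof.* Fix a subtree $F$ of weight at most $\alpha K/8$, and generate one demand. Let $\Lambda_u$ contain those $\sigma$ for which $F$ serves the demand drawn in copy $(u,\sigma)$. These lists are independent of the selection, and

$$\mathbb E\sum_u\nu_u|\Lambda_u|\le2w(F)/\alpha\le K/4.$$

Hence the chosen constraint has $|\Lambda_a|+|\Lambda_b|>K$ with probability at most $1/4$. It is matched with probability at most $2^{-t_0}(1+K/4)\le1/4$.

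If neither event occurs, then $R$ contains $\Lambda_b$ and avoids $\pi(\Lambda_a)$ with probability at least $2^{-K}$. In that case $F$ does not serve the demand. Thus $F$ serves all $2^{K+2}n'$ demands with probability at most $e^{-2n'}$. There are at most $2^{n'}$ subtrees, and a union bound finishes the proof. □

#### 2.3.3 The nesting step

For $s\ge0$ and $\theta\ge4/3$,

$$\sum_{j\in\mathbb Z}2^j\min\{1,2^{-j}s\}^{\theta}\le7s.\tag{5}$$

Indeed, the terms with $2^j\le s$ sum to at most $2s$, and the others to at most $s/(1-2^{-1/3})\le5s$. Having to reach two sides gives us an exponent $2$. We split it as $\frac43\cdot\frac32$ and apply (5) twice.

**Lemma 2.6.** *Suppose that $I$ has optimum at least $\alpha>0$, and that $2^L\ge L^2(\alpha+1)$. Then the nesting step produces an $(\alpha L^2/600)$-sound gadget. The flat step produces an $(\alpha L/600)$-sound gadget.*

*Proof.* Work with the weights before division by $4$, and fix a subtree $F$. Independently *mark* each copy with probability $1-e^{-\omega/\alpha}$, where $\omega$ is the weight of $F$ in that copy, measured with the original weights of $I$. Call a center *hit* if it has a marked left copy and a marked right copy.

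Suppose that $F$ serves a demand with its top node at $c$. Superimposing the parts of $F$ in the left copies of $c$ gives a feasible solution of $I$. Their values $\omega$ therefore sum to at least $\alpha$. The same holds on the right, so $c$ is hit with probability at least $(1-1/e)^2>1/3$ over the marking. Hence

$$\Pr[F\text{ serves the demand}]\le3\Pr[\text{some center is hit}].\tag{6}$$

Fix the marking. Let $\Lambda_{\beta,u}$ be the set of labels $\sigma$ whose copy $(u,\sigma)$ in block $\beta$ is marked, and put

$$\mu=\frac1M\sum_\beta\sum_u\nu_u|\Lambda_{\beta,u}|.$$

Over the marking, $\mathbb E\mu\le w(F)/\alpha$. Call a center $c$ *matched* if $\pi(\Lambda_{\ell(c),a})$ meets $\Lambda_{\rho(c),b}$.

*Matched centers.* For a uniformly chosen center, each of $\ell(c)$ and $\rho(c)$ is a uniform block, and the pair is independent of the constraint. The center can be matched only if $F$ contains the left hub of $\ell(c)$, which has probability at most $w(F)$.

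Apply Proposition 2.3 to the left lists of $\ell(c)$ and the right lists of $\rho(c)$. The center is matched with probability at most $2^{-3L}(w(F)+\mu)$. There are at most $4^L$ centers. Averaging also over the marking, we obtain

$$\Pr[\text{some center is matched}]\le2^{-L}\Big(1+\frac1\alpha\Big)w(F)\le\frac{w(F)}{\alpha L^2}.\tag{7}$$

*Unmatched centers.* Fix the marking and the constraint, and put

$$m_\beta=|\Lambda_{\beta,a}|+|\Lambda_{\beta,b}|,\qquad f_i(\beta)=\min\{1,2^{-i}m_\beta\}.$$

If $c$ is unmatched, then having a marked left copy and having a marked right copy depend on the values of $\chi$ on disjoint sets. So $c$ is hit with probability at most $f_i(\ell(c))f_i(\rho(c))$ over $\chi$.

Let $A_i(c)$ be the average of $f_i$ over the blocks in $T_c$. The two blocks of $c$ are independent. Given $i,j,o$, the probability that some unmatched center is hit is therefore at most

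$$\min\Big\{1,\sum_{\text{centers }c}A_i(c)^2\Big\}.\tag{8}$$

Since $j<L<i+j$, we may partition the centers according to their ancestors $z$ at height $L$. Put $X_i(z)=\sum_{\beta\in T_z}f_i(\beta)^{3/2}$. Monotonicity of $\ell_p$ norms and Jensen's inequality give

$$\sum_cA_i(c)^2\le\Big(\sum_cA_i(c)^{3/2}\Big)^{4/3}\le\big(2^{-j}X_i(z)\big)^{4/3},$$

where $c$ ranges over the height-$j$ vertices of $T_z$.

The function $\min\{1,\cdot\}$ is subadditive, and a given $z$ lies below $o$ with probability $2^{i+j}/M$. Thus the average of (8) over $i,j,o$ is at most

$$
\begin{aligned}
\frac1{L^2M}\sum_i2^i\sum_z\sum_j2^j\min\{1,2^{-j}X_i(z)\}^{4/3}
&\le\frac7{L^2M}\sum_i2^i\sum_zX_i(z)\\
&=\frac7{L^2M}\sum_\beta\sum_i2^i\min\{1,2^{-i}m_\beta\}^{3/2}\\
&\le\frac{49}{L^2M}\sum_\beta m_\beta.
\end{aligned}
$$

Both inequalities use (5). Averaging over the constraint gives $49\mu/L^2$, and averaging over the marking gives at most $49w(F)/(\alpha L^2)$.

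Together with (6) and (7), this shows that $F$ serves the demand with probability at most $150w(F)/(\alpha L^2)$. Dividing the weights by $4$ proves the first assertion. The flat step conditions on the event $j=0$, which has probability $1/L$. This proves the second. □

#### 2.3.4 Bounding the optimum

By Lemmas 2.4–2.6, with probability $1-o(1)$ as $K\to\infty$,

$$\mathrm{OPT}(\mathbb I_h)\ge\frac{HK}{192}\Big(\frac{L^2K}{4800}\Big)^{h-1}.\tag{9}$$

The condition of Lemma 2.6 holds at every step for large $K$, since we apply it with $\alpha\le K^{3h}$ and $L\ge\lfloor\sqrt K\rfloor$.

Take the shift games and Feige's base gadget. Then $H=K$ and $L=\lfloor K/6\rfloor$, while the LP value is at most $1$ by Lemma 2.2. In view of (3), we have proved the following.

**Theorem 2.7.** *For every fixed $h\ge1$ and all large $N$, some instance of Nested-Group-Steiner-Tree of depth $h$ and size at most $N$ has integrality ratio $\Omega(\log^{3h-1}N)$ for relaxation (1).*

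### 2.4 Hardness of Nested Group Steiner Tree

We use the PCP theorem [ALM⁺98] and the parallel repetition theorem [Raz98] in the following form. Given a 3-CNF formula of size $m$ and an integer $t\geq1$, one can construct, in time $m^{O(t)}$, a projection game of size $m^{O(t)}$. Its value is $1$ if the formula is satisfiable, and at most $8^{-t}$ otherwise.

**Theorem 2.8.** *Fix $h\ge1$ and $\epsilon>0$. Unless NP has quasi-polynomial time Las Vegas algorithms, Nested-Group-Steiner-Tree of depth $h$ has no polynomial-time $O(\log^{3h-1-\epsilon}N)$-approximation.*

*Proof.* Use these games throughout the construction, including the base gadget. Take $\kappa=\Theta(\log m)$ and $K=\lceil\log^Cm\rceil$, for a constant $C>\max\{2,2h/\epsilon\}$. The construction takes time $2^{O(K)}$. Its uniform choices can be simulated by fair coins, with negligible error and without leaving their supports.

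If the formula is satisfiable, the optimum is always at most $1$, by Lemma 2.2 and Proposition 2.1. Otherwise, by (9), with probability $1-o(1)$ it is

$$\Omega\Big(\frac{K^{3h-1}}{\kappa^{2h-1}\log K}\Big)=\omega(K^{3h-1-\epsilon}).$$

The approximation algorithm would thus give a quasi-polynomial test that always accepts satisfiable formulas, and rejects unsatisfiable ones with high probability. A rejection is conclusive. For a satisfiable formula, amplification and self-reducibility find a satisfying assignment with high probability. Repeating until a rejection of the input formula or a satisfying assignment is obtained gives a Las Vegas algorithm. □

The same reduction excludes bounded-error approximation algorithms, provided that NP has no bounded-error quasi-polynomial time algorithms.

### 2.5 Hardness of Multi-Group Steiner Forest

**Theorem 2.9.** *Fix $\epsilon>0$. Unless NP has quasi-polynomial time Las Vegas algorithms, Multi-Group-Steiner-Forest has no polynomial-time $O(\log^{4-\epsilon}N)$-approximation, even on trees.*

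*Proof.* Construct $\mathbb I_2$ as in Theorem 2.8, using the flat nesting step. Its optimum is at most $1$ in the satisfiable case. Otherwise, with high probability, it is $\Omega(HLK^2)=\Omega(K^4/(\kappa^2\log K))$.

Delete all vertices strictly above the blocks; the edges so removed have weight zero. Replace each demand by the collection of its lower groups. We check that the optimum is unchanged.

All centers are now blocks, so a nested solution gives a forest solution of the same weight. Conversely, suppose a component meets all lower groups of a demand. It meets both a left and a right copy, so it contains its block. This block is a center of the demand, because the lower groups lie only below centers. Discarding components that contain no block, and restoring the zero-weight edges, gives a nested solution.

To obtain a tree, join all blocks to a new vertex by edges heavier than the total weight. Now conclude as in Theorem 2.8. □

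### 2.6 Integrality ratio for two groups per demand

The cut relaxation of Generalized Connectivity asks for capacities supporting a unit flow between the two groups, separately for each demand.

**Corollary 2.10.** *The cut relaxation of Generalized Connectivity has worst-case integrality ratio $\Omega(\log^3N)$ on trees.*

*Proof.* Use the shift games. Perform the flat nesting step with Feige's gadget in place of $I$, drawing its group independently in every copy. Each demand then has two lower groups.

In the proof of Lemma 2.6, take $\alpha=K/24$ and mark a copy when $F$ meets its group. By Lemma 2.4, this has probability at most $\omega/\alpha$. The marking is independent of choices 1–3, a marked copy has its hub in $F$, and serving the demand implies that some center is hit. The proof therefore applies, and the gadget is $\Omega(K^2)$-sound. After the covering step, the optimum is $\Omega(K^3)$ with high probability.

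Pass to the forest instance as in Theorem 2.9. The random placements from the proof of Lemma 2.2 give a random path between the two groups. Its two halves lie under different hubs, so each edge is used with probability at most its capacity. The cut relaxation thus has value at most $1$. □

## 3 Matching approximations

Both algorithms round fractional choices of centers to powers of two and treat equal values together. This is the bucketing technique used for pairs of groups in [CEGS11].

### 3.1 Nested Group Steiner Tree

We use the rounding of [GKR00]. As in [HKK⁺07, Section 3], we sample the cheap upper part of the solution at a higher rate than the expensive lower part.

**Theorem 3.1.** *For every fixed $h\ge1$, a randomized algorithm with polynomial expected running time solves Nested-Group-Steiner-Tree of depth at most $h$, at expected cost $O(\log^{3h-1}N)$ times the value of (1).*

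*Proof.* Let $\rho_h$ denote the ratio achieved on instances of size at most $N$. By [GKR00], $\rho_1=O(\log^2N)$. Let $h\geq2$, let $z^*$ be the LP value, and take the random placements of Proposition 2.1.

Partition the vertices into downward paths so that every root-to-leaf path meets $O(\log n)$ of them. The heavy-path decomposition [ST83] does this. For a demand $\mathcal D$ and a path $Q$ meeting its top group, let $c(\mathcal D,Q)$ be the highest vertex of that group on $Q$. Whenever the top node is placed on $Q$, move it to this vertex. The placement stays valid and the capacities are still respected.

Now reduce $x_v$ to $\max_p\Pr[\phi(p)\in T_v]$, and put $x_r=1$. Then $x$ is nonincreasing away from the root.

*Options.* Consider the probability that the top node of $\mathcal D$ is placed on $Q$. Discard it if it is less than $1/(2n)$. Otherwise round it down to a power of two, $\tau(\mathcal D,Q)>1/(4n)$. For each demand, the retained values sum to between $1/4$ and $1$.

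An *option* is a pair $(Q,\tau)$ with $\tau=\tau(\mathcal D,Q)$ for at least one demand. It *covers* all such demands, and is *located* at the top vertex $q$ of $Q$.

Associate with the option an instance on $T_q$. For each covered demand $\mathcal D$, include the singleton group $\{c\}$, where $c=c(\mathcal D,Q)$. Also include the demands obtained by deleting the top node of $\mathcal D$ and intersecting all groups with $T_c$. This instance has depth at most $h-1$ and size at most $N$. Any solution of it, once connected to $r$, serves all covered demands.

Conditioning each placement on its top node being at $c$ shows that $x/\tau$ is feasible for this instance. Recursion therefore solves it at expected cost at most

$$\frac{\rho_{h-1}}\tau\sum_{v\in T_q\setminus\{q\}}w_vx_v.\tag{10}$$

*One round.* Put $b=\lceil\log(4n)\rceil+1$ and $\hat x_v=\min\{1,bx_v\}$. Grow a subtree from $r$ by independently including each child $v$ of an included vertex $u$ with probability $\hat x_v/\hat x_u$. Then independently buy each option $(Q,\tau)$ whose location $q$ is included, with probability $\tau/\hat x_q$. This is valid because $\tau\le x_q$.

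The subtree has expected weight at most $bz^*$, and each option is bought with overall probability $\tau$. There are $O(\log n)$ values of $\tau$, and every edge lies below the tops of $O(\log n)$ paths. By (10), the expected cost of a round is $O(\log n+\rho_{h-1}\log^2n)\,z^*$.

*Coverage.* Fix a demand, and let $X$ count the bought options that cover it. Then $\mathbb EX\ge1/4$. Two distinct options, of values $\tau$ and $\tau'$, are both bought with probability $\tau\tau'/\hat x_v$, where $v$ is the lowest common ancestor of their locations.

Fix the first option, and sum over the others covering the demand. Those with $x_v\in(2^{-i-1},2^{-i}]$ all lie below a single vertex of capacity at most $2^{-i}$. Their values therefore sum to at most $2^{-i}$. At most $b$ such ranges occur, since $x_v>1/(4n)$. Hence

$$\sum\frac{\tau'}{\hat x_v}\le\sum\tau'+\frac1b\sum\frac{\tau'}{x_v}\le3.$$

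It follows that $\mathbb EX^2\le4\mathbb EX$, and so $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/16$.

Repeat independent rounds until all demands are covered. The expected number of rounds is $O(\log N)$. By Wald's identity,

$$\rho_h=O(\log^2N+\rho_{h-1}\log^3N)=O(\log^{3h-1}N).$$

There are polynomially many options, and the recursion has constant depth. □

### 3.2 Multi-Group Steiner Forest

We use the following case of [BN26, Theorem 1(i)]. There is a polynomial-time algorithm that receives an undirected graph, a vertex $r$, a budget $B>0$, and nonnegative rewards on groups. It returns a tree through $r$ of weight at most $\gamma B$, where $\gamma=O(\log n)$. The groups that this tree meets have at least half the total reward of those met by any tree through $r$ of weight at most $B$.

**Theorem 3.2.** *Multi-Group-Steiner-Forest on general undirected graphs has a randomized algorithm with polynomial expected running time and expected cost $O(\log^4N)\cdot\mathrm{OPT}$.*

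*Proof.* The case $\mathrm{OPT}=0$ is checked directly. Use a variable $\xi_{r,A}\geq0$ for every tree $A$ and every $r\in A$, and a variable $y_{\mathcal D,r}\geq0$ for every demand and vertex. Minimize $\sum w(A)\xi_{r,A}$ subject to

$$\sum_ry_{\mathcal D,r}\ge1,\qquad\sum_{A:\,A\cap g\ne\emptyset}\xi_{r,A}\ge y_{\mathcal D,r}\quad(g\in\mathcal D).$$

Groups in different demands are regarded as distinct. The value of this LP is at most $\mathrm{OPT}$. Its dual maximizes $\sum_{\mathcal D}\eta_{\mathcal D}$ over nonnegative variables, subject to

$$\eta_{\mathcal D}\le\sum_{g\in\mathcal D}\theta_{r,g},\qquad\sum_{g:\,g\cap A\ne\emptyset}\theta_{r,g}\le w(A)\quad(r\in A).$$

We separate the second family approximately, as in [JMS03]. For each $r$, test a spanning tree of its zero-weight component. Also test the trees returned by the algorithm above, with rewards $\theta_{r,g}$ and with budgets doubling from the least positive weight until they exceed the total weight. If no constraint is found violated, then every tree $A$ through $r$ has reward at most $4\gamma w(A)$. Dividing the point by $4\gamma$ then makes it dual feasible.

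Run the ellipsoid method with the extra constraint $\sum\eta_{\mathcal D}\ge z$. For $z>4\gamma\,\mathrm{OPT}$, it must find polynomially many constraints certifying infeasibility. The primal restricted to the corresponding trees has value less than $z$. Doubling $z$ from the least positive weight therefore yields a primal solution of polynomial support and cost $O(\log n)\,\mathrm{OPT}$.

In one round, independently open each pair $(r,\tau)$ with probability $\tau$, where $\tau$ ranges over the powers of two in $(1/(4n),1]$. For each open pair, independently buy each tree $A$ through $r$ with probability $\min\{1,\xi_{r,A}\ln(2k)/\tau\}$. The expected cost is $O(\log^2N)$ times the primal cost.

If $(r,\tau)$ is open and $y_{\mathcal D,r}\ge\tau$, each group of $\mathcal D$ is missed with probability at most $1/(2k)$. The trees bought for this pair all contain $r$, so they serve $\mathcal D$ with probability at least $1/2$.

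For each $r$ with $y_{\mathcal D,r}\ge1/(2n)$, take the largest such $\tau$. These values sum to at least $1/4$, so a round serves $\mathcal D$ with probability at least $1-e^{-1/8}$. Repeating until all demands are served takes $O(\log N)$ rounds in expectation, and Wald's identity gives the bound. □

## 4 Discussion

The rounding in Section 3.1 loses three logarithms per level: one for the size of a fractional choice, one for the depth at which it is made, and one for covering all demands. The lower bound charges for them through $i$, $j$ and the covering step, respectively. In the forest problem the depth of the meeting point cannot be prescribed, and the exponent drops from five to four.

The authors of [HKK⁺07] asked how far one can go in converting integrality ratios into hardness results. In our construction the conversion consists of changing the games, and it preserves the exponent at every fixed depth.

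Several questions remain. Our hardness results lose an $\epsilon$ in the exponent and use randomized quasi-polynomial reductions. Are the ratios of Section 3 optimal up to constants if P $\ne$ NP? For the cut relaxation of Generalized Connectivity on general graphs, Corollary 2.10 and [CEGS11] place the exponent between three and five. Finally, our results concern generalizations of Group-Steiner-Tree, and do not settle the question in [HKK⁺07] about its integrality ratio on two-dimensional grids.
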